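# Crowdsourcing with Heterogeneous Tullock Contests: Near-Optimal Profit in Every Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luo, Kanhere, Tan, Wu and Wu derived a profit-maximizing Tullock contest whose prize is a function of the winner's contribution. Their solution concerns the symmetric equilibrium among players who share one regular cost distribution. This paper treats independent private costs with arbitrary, different distributions on a bounded positive interval, and considers all equilibria. We give an explicit benchmark $\Pi$ and an explicit anonymous prize function under which every equilibrium earns at least $\Pi-50\nu X$. No equilibrium of any anonymous prize function earns more than $\Pi+12\nu X$. Here $\nu X$, assumed finite, is the value of one break-even contribution of the strongest type. The errors do not grow with the number of players, and both are tight up to constant factors. When players with different distributions may be offered different prize functions, we obtain the exact optimum over all voluntary mechanisms. Its equilibrium is unique if the densities are bounded, the optimal contributions are bounded away from zero, and the crowd is large enough. The size condition cannot be dropped, even for uniform costs.

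## I. Introduction

Many crowdsourcing campaigns, such as coverage mapping and traffic sensing, draw their value from the total contribution of a large crowd. A Tullock contest [2] suits them because it awards the prize at random, in proportion to contribution, so that weak players also have a reason to take part.

Luo et al. [1] let the prize of such a contest depend on the winner's contribution. Their main theorem gives a prize function, an equilibrium strategy and a profit formula for the crowdsourcer's optimum. It assumes a common cost distribution with a density, and its first-order condition requires a monotone virtual cost. It also considers symmetric play only.

Real crowds are heterogeneous. The authors of [1] name two obstacles to covering them: asymmetric equilibria have no general analytical solution, and individual distributions make players identifiable. A third obstacle is that the crowdsourcer cannot choose the equilibrium. We show that even the contest of [1] can have an asymmetric equilibrium that loses over 40% of the profit.

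This paper addresses all three obstacles without changing the contest format. We construct one prize function, common to all players and computed from the pooled cost distribution alone. For any independent costs in our model, its *worst* equilibrium is within $62\nu X$ of the *best* equilibrium of *any* common prize function. The unit $\nu X$ is the value of a single break-even contribution, whereas the profit typically grows linearly with the crowd.

### A. Related Work

For fixed prizes and private information, existence and uniqueness of Tullock equilibria are studied in [3]–[7]. A prize function can destroy the concavity of payoffs on which that theory relies.

Effort-dependent prizes have mostly been studied in all-pay contests [8], [9]. The closest work besides [1] is by Luo, Kanhere, Das and Tan [10], who treat heterogeneous all-pay players by giving each a personal prize function. Both [1] and [10] divide a desired expected payment by the equilibrium winning probability, and Theorem 1(c) below uses their device. It does not work for an anonymous prize, because heterogeneous players have different winning probabilities at the same contribution. It also says nothing about other equilibria. More recent work optimizes the prize profile and the allocation rule [11], [12], whereas we keep the Tullock rule fixed.

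Olszewski and Siegel [13] showed that equilibria of large heterogeneous all-pay contests with given prizes are approximated by single-agent mechanisms. Design for a continuum of players is studied in [14]. We borrow the idea of a single-agent comparison. Our bounds hold for finite Tullock contests and are uniform in the distributions, and the upper bound is also uniform in the prize function.

The benchmark is classical nonlinear pricing [15], written in the demand-profile form of [16], [17]. Adding a small incentive margin to make a tariff robust is also a known idea; see [18]. In a contest, the perturbation that this margin must absorb is itself determined by the equilibrium, and controlling it is the main task here.

### B. Contributions

1. For arbitrary independent costs on a bounded positive interval, we determine the optimal profit of an anonymous Tullock contest up to $O(\nu X)$, and attain it to that accuracy in every equilibrium. The same holds when prizes may depend on an observable group.
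2. We show that errors of order $\nu X$ around the benchmark are unavoidable in both directions, for arbitrarily large crowds.
3. When each group is homogeneous, we give the exact optimum over all voluntary mechanisms. This recovers the prize and strategy of [1] and corrects its profit formula.
4. For bounded densities and optimal contributions bounded away from zero, we prove that the exact contest has a unique equilibrium once the crowd exceeds a multiple of the density bound. This linear dependence is optimal.

Section II sets up the model and Section III states the main theorem. Section IV shows that the benchmark is tight, Section V works through examples, and Section VI concludes. All proofs are in the Appendix.

## II. Contest Model

There are $n\ge2$ risk-neutral players. Player $i$ privately observes a *type* $c_i\in[\underline c,\overline c]$, where $0<\underline c<\overline c<\infty$. Types are independent, with commonly known distribution functions $F_1,\dots,F_n$. These may differ and may have atoms or gaps.

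A contribution $\xi_i\ge0$ costs $c_ih(\xi_i)$. The function $h$ is convex and strictly increasing, with $h(0)=0$ and right derivative $h'$. Write $S=\sum_j\xi_j$ and $S_{-i}=S-\xi_i$. Player $i$ wins with probability $\xi_i/S$, and nobody wins if $S=0$.

The players are partitioned into *groups* that the crowdsourcer can tell apart. A *prize scheme* assigns to each group $A$ a measurable function $V_A:(0,\infty)\to[0,\infty)$. A winner $w\in A$ receives $V_A(\xi_w)$. With a single group the contest is *anonymous*, which is the format of [1]. For an object indexed by groups, the subscript $i$ refers to the group of player $i$.

Given the rivals' strategies, the expected reward for contributing $x$ is
$$R_i(x)=V_i(x)\,\mathbb E\Big[\frac{x}{x+S_{-i}}\Big]\quad(x>0),\qquad R_i(0)=0 .$$
An *equilibrium* is a profile of strategies, possibly mixed and asymmetric, in which each $\xi_i$ almost surely maximizes $R_i(x)-c_ih(x)$. The crowdsourcer values a unit of contribution at $\nu>0$ and earns the expected profit
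$$\pi=\sum_i\mathbb E[\nu\xi_i-R_i(\xi_i)].$$

The *break-even contribution* of the strongest type is
$$X=\sup\{x\ge0:\ \underline c\,h(x)\le\nu x\}.$$
We assume $0<X<\infty$ throughout. For example, $h(x)=x^2$ gives $X=\nu/\underline c$.

## III. Proposed Tullock Contests

A guarantee for every equilibrium is useful only if an equilibrium exists.

**Proposition 1 (Existence of Equilibrium).** *Suppose each $V_A$ vanishes on $(X,\infty)$ and agrees on $(0,X]$ with a continuous, strictly positive function on $[0,X]$. Then an equilibrium exists.*

To construct the benchmark, imagine buying the $x$-th unit of contribution at the price $t\,h'(x)$, which the types $c\le t$ accept. For a set $A$ of players let $F_A=\sum_{i\in A}F_i$, and define
$$\Pi_A=\int_0^X\max_{t\ge0}\,\big(\nu-t\,h'(x)\big)F_A(t)\,dx,\qquad \Pi=\sum_{\text{groups }A}\Pi_A. \tag{1}$$
For a group $A$, let $t_A(x)$ be the largest maximizer in $[0,\nu/h'(x)]$. Define a tariff and a target strategy by
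$$T_A(x)=\int_0^xt_A(y)h'(y)\,dy,\qquad \beta_A(c)=\sup\{x\in(0,X]:t_A(x)\ge c\}, \tag{2}$$
where $\sup\emptyset=0$.

**Lemma 1 (Target Contribution Strategy).** *The function $t_A$ is nonincreasing and at most $\overline c$. The contribution $\beta_A(c)$ maximizes $T_A(x)-ch(x)$ on $[0,X]$. Moreover, $\Pr(\beta_i(c_i)>x)=F_i(t_i(x))$ for almost every $x\in(0,X)$, and*
$$\sum_i\mathbb E\big[\nu\beta_i(c_i)-T_i(\beta_i(c_i))\big]=\Pi .$$

We use two prize schemes. For the first, put
$$N(\eta)=\sum_A\int_0^XF_A\Big(t_A(x)+\frac{\eta}{h'(x)}\Big)dx,\qquad a=\sup\{z>0:\ N(12\nu X/z)\ge z\}.$$
If $\Pi>50\nu X$, let
$$V_A^\circ(x)=a\,\frac{T_A(x)}{x}+10\nu X\quad(0<x\le X), \tag{3}$$
with no prize above $X$. If $\Pi\le50\nu X$, let $V_A^\circ\equiv0$.

For the second, suppose that the groups are *homogeneous*, meaning that players in the same group have the same distribution. Let $[\underline\xi,\overline\xi]$ be the smallest closed interval that almost surely contains all $\beta_i(c_i)$. For $i\in A$ let
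$$V_A^*(x)=T_A(x)\Big/\ \mathbb E\Big[\frac{x}{x+\sum_{j\ne i}\beta_j(c_j)}\Big]\quad\big(x\in[\underline\xi,\overline\xi],\ x>0\big), \tag{4}$$
with no prize elsewhere. By homogeneity this does not depend on the choice of $i$.

**Theorem 1 (Prize Functions, Strategies and Profit).** *For any distributions $F_1,\dots,F_n$ and any groups, the following hold.*

*(a) The scheme $V^\circ$ has an equilibrium, and every equilibrium satisfies*
$$\pi\ge\Pi-50\nu X .$$
*If $\Pi>50\nu X$, every equilibrium also satisfies $\sum_i\mathbb E(\beta_i(c_i)-\xi_i)^+\le8X$.*

*(b) Every equilibrium of every prize scheme satisfies*
$$\pi\le\Pi+12\nu X .$$

*If the groups are homogeneous, the following also hold.*

*(c) Under $V^*$, the profile $(\beta_i)$ is an equilibrium with profit exactly $\Pi$. No Bayesian equilibrium of any mechanism that gives all types nonnegative expected utility earns more.*

*(d) For each $\rho\in(0,1]$ there is a constant $K(\rho)$ with the following property. If $\underline\xi\ge\rho\overline\xi>0$, every $F_i$ has a density bounded by $L/\overline c$, and $n\ge K(\rho)L$, then $(\beta_i)$ is the only equilibrium under $V^*$, up to null sets of types.*

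Several points deserve comment.

- **Anonymity.** With one group, (3) depends on the distributions only through $\sum_iF_i$. The crowdsourcer needs aggregate statistics, but not the identity of any player.
- **Relation to [1].** Take a common distribution with increasing virtual cost $c+F(c)/f(c)$, a smooth strictly convex $h$, and interior solutions. Then (2) becomes $h'(\beta(c))=\nu/(c+F(c)/f(c))$, and (4) is the prize function of [1, Theorem 1]. The profit formula stated there exceeds $\Pi$ by $n\,h(\beta(\overline c))\int_{\underline c}^{\overline c}F$. This term should be deleted, as Section V-A confirms directly.
- **Source of the guarantee.** The winning probabilities sum to at most one. Hence the rewards differ from simple tariffs by an amount that is small *in total* over all players. The fixed part of (3) converts this into a bound on the total displacement of contributions, so no equilibrium has to be solved.

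## IV. Tightness of the Benchmark

A player never competes against himself, so an anonymous Tullock contest gives slightly better terms to players who tend to contribute more. This implicit discrimination can hurt or help the crowdsourcer.

**Proposition 2 (Both Errors Are Necessary).** *For every even $n\ge2$ there are two anonymous instances with $\Pi=3n/4$ and $\nu X\le6$ such that:*

*(i) in the first, every equilibrium of every prize function has $\pi\le\Pi-\nu X/150$;*

*(ii) in the second, some equilibrium of some prize function has $\pi\ge\Pi+\nu X/48$.*

Thus neither 50 nor 12 in Theorem 1 can be replaced by a quantity that vanishes as $n$ or $\Pi/(\nu X)$ grows.

## V. Performance Evaluation

### A. Uniform Costs

The main example of [1] has $h(x)=x^2$ and costs uniform on $[1,2]$. Here $\nu X=\nu^2$, and (2) gives
$$\beta(c)=\frac{\nu}{4c-2},\qquad T(x)=\frac{x^2}2+\frac{\nu x}2-\frac{\nu^2}{24}\quad\text{on }[\nu/6,\nu/2].$$
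Since $\mathbb E\beta=\nu(\ln3)/4$ and $\mathbb E\beta^2=\nu^2/12$, the maximum profit is
$$\Pi=n\,\mathbb E[\nu\beta-T(\beta)]=\frac{\ln3}{8}\,n\nu^2 .$$
For $n=2$ this is $\nu^2/36$ less than the value reported in [1]. Theorem 1(d) applies with $\rho=1/3$ and $L=2$, so the equilibrium is unique for all large $n$.

### B. A Heterogeneous Crowd

Now let half of the costs be uniform on $[1,3/2]$ and half uniform on $[3/2,2]$, with an anonymous prize. This case lies outside [1], but the pooled distribution is unchanged. Hence $V^\circ$ earns at least $(\frac{\ln 3}{8}n-50)\nu^2$ in every equilibrium, and no prize function earns more than $(\frac{\ln 3}{8}n+12)\nu^2$. We have not optimized the constants; this lower bound is positive from $n=365$ on.

### C. Asymmetric Equilibria

Uniqueness is asserted in [1, Proposition 1], within an analysis of symmetric strategies. It does not extend to all strategies.

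**Proposition 3 (Multiplicity).** *Let $n\ge2$, $\nu=2$ and $h(x)=x^2$. Let all costs be uniform on $[1,1+\epsilon]$, where $\epsilon=1/(100(n-1))$. Then $\Pi\ge n-0.02$, but $V^*$ has an equilibrium with $\pi\le n-0.9$.*

For $n=2$ the loss exceeds 40%. These instances have $\underline\xi\ge0.98\,\overline\xi$ and admit $L<100n$. The threshold in Theorem 1(d) must therefore grow linearly in $L$.

## VI. Conclusion

For independent heterogeneous costs, one explicit anonymous prize function is optimal in every equilibrium up to a constant multiple of $\nu X$. For homogeneous groups the optimum is exact, and its equilibrium is unique under the conditions of Theorem 1(d).

Two questions remain. We have not determined the exact optimum for heterogeneous groups. We also do not know whether a gap of order $\nu X$ is necessary between the best profit attainable in some equilibrium and the best profit guaranteed in all equilibria.

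## Appendix

For a given strategy profile and $x>0$, write
$$Q_i(x)=\mathbb E\frac1{x+S_{-i}},\qquad Q(x)=\mathbb E\frac1{x+S},$$
so that $R_i(x)=xV_i(x)Q_i(x)$. In parts A–E we choose the units of contribution and money so that $\nu=X=1$.

### A. Proof of Proposition 1

We use a limiting argument of a kind familiar from discontinuous games [20]. Restrict contributions to $[0,1]$ and replace the winning probability by $\xi_i/(\delta+S)$, with $\delta>0$. A game with independent types, compact metric type and action spaces, and continuous payoffs has an equilibrium in distributional strategies [19]. Let $\delta\to0$ along a sequence on which these equilibria converge weakly. Let $\xi_i$ and $R_i$ refer to the limit profile in the original game.

Put $v_i=V_i(0+)>0$, $\alpha=\Pr(S=0)$ and $U_i(c)=\sup_{0<x\le1}[R_i(x)-ch(x)]$. Letting $x\downarrow0$ gives $U_i(c)\ge v_i\Pr(S_{-i}=0)\ge0$. So $U_i$ is also the supremum over all $x\ge0$, and the event $\{\xi_i=0\}$ shows that
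$$r_i:=\mathbb EU_i(c_i)-\mathbb E[R_i(\xi_i)-c_ih(\xi_i)]\ge\alpha v_i .$$

The perturbed rewards converge to $R_i(x)$ at each $x\in(0,1]$. By Fatou's lemma, the lower limit of player $i$'s equilibrium payoffs is at least $\mathbb EU_i(c_i)$.

Given the contributions, the expected prize in each perturbed game is at most $\sum_iV_i(\xi_i)\xi_i/S$. With the value $\max_iv_i$ at the origin, this function is bounded and upper semicontinuous. So the upper limit of the total payoff is at most $\sum_i\mathbb E[R_i(\xi_i)-c_ih(\xi_i)]+\alpha\max_iv_i$.

Therefore $\alpha\sum_iv_i\le\sum_ir_i\le\alpha\max_iv_i$. Since $n\ge2$, we get $\alpha=0$ and all $r_i=0$. ∎

### B. Proof of Lemma 1

With $z=1/h'(x)$, the threshold maximizes $(z-t)F_A(t)$ on $[0,z]$. This function is upper semicontinuous, so a largest maximizer exists, and it is optimal among all $t\ge0$. It cannot exceed the top of the support of $F_A$, beyond which the function strictly decreases.

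Let $t$ and $t'$ be the largest maximizers for $z<z'$. If $t>t'$, then
$$(z'-t)F_A(t)-(z'-t')F_A(t')\ge(z-t)F_A(t)-(z-t')F_A(t')\ge0,$$
contradicting the choice of $t'$. Hence $t_A$ is nonincreasing.

The derivative of $T_A-ch$ is $(t_A-c)h'$ almost everywhere, so $\beta_A(c)$ is a maximizer. The inclusions $\{\beta_i>x\}\subseteq\{c_i\le t_i(x)\}\subseteq\{\beta_i\ge x\}$ give the tail formula. By Fubini's theorem, the profit is $\sum_i\int_0^1(1-t_ih')F_i(t_i)\,dx=\Pi$. ∎

### C. Proof of Theorem 1(a)

If $\Pi\le50$, nobody contributes and $\pi=0\ge\Pi-50$. Assume $\Pi>50$. The ratio $T_A(x)/x$ tends to $t_A(0+)h'(0+)$ as $x\downarrow0$, so Proposition 1 gives existence.

Fix any equilibrium. Its contributions lie in $[0,1]$. Write
$$M=\mathbb ES,\qquad \tau_i=t_ih'\in[0,1],\qquad W_i(x)=aT_i(x)+10x,\qquad \bar v=a+10 .$$
Then $R_i=W_iQ_i$ on $(0,1]$, and $V_i^\circ$, $W_i$ and $W_i'$ take values in $[0,\bar v]$. Inequalities between derivatives are meant almost everywhere.

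**Step 1: supply under nearby tariffs.** Let $\lambda,\eta\ge0$. The function $(\lambda\tau_i+\eta)/h'$ is nonincreasing. Using it in place of $t_i$ in (2) gives a best response $z_i=z_i(c_i)$ to the tariff $\lambda T_i(x)+\eta x$ on $[0,1]$. These responses have expected total
$$N(\lambda,\eta)=\sum_i\int_0^1F_i\Big(\frac{\lambda\tau_i+\eta}{h'}\Big)dx .$$
The function $N(1,\cdot)=N(\cdot)$ is bounded, nondecreasing and right-continuous. The definition of $a$ therefore gives
$$a\ge N(1,0)\ge\Pi>50,\qquad N(1,\eta)\le a\le N(1,12/a)\quad(0\le\eta<12/a). \tag{5}$$
In particular $\bar v\le1.2a$. We also have
$$N(1+2\eta,0)\ge(1-2\eta)N(1,\eta)\qquad(0\le\eta<1/2). \tag{6}$$
To see this, compare the integrands for each group. Where $\tau_A\ge1/2$, we have $(1+2\eta)\tau_A\ge\tau_A+\eta$. Where $\tau_A<1/2$, optimality of $t_A$ gives
$$F_A\Big(\frac{\tau_A}{h'}\Big)\ge\frac{1-\tau_A-\eta}{1-\tau_A}F_A\Big(\frac{\tau_A+\eta}{h'}\Big)\ge(1-2\eta)F_A\Big(\frac{\tau_A+\eta}{h'}\Big).$$

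**Step 2: a comparison principle.** Suppose $R_i=P_i+B_i$ on $[0,1]$, where $P_i$ is absolutely continuous, $B_i\ge0$ and $\sum_i\mathbb EB_i(\xi_i)\le\varepsilon$. Then for $\gamma>0$,
$$P_i'\ge\lambda\tau_i+\eta+\gamma\ \text{ for all }i\quad\Longrightarrow\quad\sum_i\mathbb E(z_i-\xi_i)^+\le\varepsilon/\gamma, \tag{7}$$
$$P_i'\le\lambda\tau_i+\eta-\gamma\ \text{ for all }i\quad\Longrightarrow\quad\sum_i\mathbb E(\xi_i-z_i)^+\le\varepsilon/\gamma. \tag{8}$$
Indeed, $\xi_i$ is at least as good as $z_i$ under $R_i$, and the reverse holds under the tariff. Adding the two inequalities and using $B_i(z_i)\ge0$ gives
$$\int_{\xi_i}^{z_i}(P_i'-\lambda\tau_i-\eta)\,dx\le B_i(\xi_i),$$
which implies both claims.

**Step 3: a coarse lower bound on $M$.** Take $P_i=W_i/(M+1)$. Jensen's inequality gives $Q_i\ge1/(M+1)$ on $(0,1]$, so $B_i\ge0$. Since the winning probabilities sum to at most one,
$$\sum_i\mathbb EB_i(\xi_i)\le\bar v\Big(1-\frac M{M+1}\Big)=\frac{\bar v}{M+1}. \tag{9}$$
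Suppose $M+1\le0.55a$. Then $P_i'\ge\tau_i+12/a+3.4/(M+1)$. By (5) and (7), $a-M\le\bar v/3.4<0.36a$, a contradiction. Hence
$$M>0.53a>26,\qquad \bar v/M<2.3 .$$

**Step 4: a finer decomposition.** Put $Z=1-(x+S_{-i})/M$. For $x>0$,
$$\frac1{x+S_{-i}}=\frac{1+Z+Z^2+Z^3}{M}+\frac{Z^4}{x+S_{-i}} .$$
From now on take $P_i=W_i\Gamma_i/M$, where $\Gamma_i(x)=\mathbb E[1+Z+Z^2+Z^3]$. Again $B_i\ge0$, and
$$\sum_i\mathbb EB_i(\xi_i)=\mathbb E\Big[\sum_{i:\,\xi_i>0}V_i^\circ(\xi_i)\frac{\xi_i}S\Big(1-\frac SM\Big)^4\Big]\le\bar v\,\frac{3M^2+M}{M^4}\le\frac7M .$$
Here we used that a sum of independent $[0,1]$ variables with mean $M$ has fourth central moment at most $3M^2+M$.

We have $MZ=(\mathbb E\xi_i-x)-(S_{-i}-\mathbb ES_{-i})$. The first bracket lies in $[-1,1]$. The second has mean zero, and its second and third moments are at most $M$ in absolute value. Since $M>26$,
$$|\mathbb EZ|\le\frac1M,\qquad \mathbb EZ^2\le\frac{M+1}{M^2}\le\frac{1.04}M,\qquad|\mathbb EZ^3|\le\frac{4M+1}{M^3}\le\frac{0.16}M .$$
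It follows that $1-1.2/M\le\Gamma_i\le1+3/M$, and that $-\Gamma_i'=\mathbb E[1+2Z+3Z^2]/M$ lies in $[0,1.2/M]$. Thus $W_i'-2.4\bar v/M\le MP_i'\le(1+3/M)W_i'$, which gives
$$\frac{a\tau_i+4.4}{M}\le P_i'\le\frac{a\tau_i+10}{M-3}. \tag{10}$$

**Step 5: locating $M$.** If $M>a+3$, then $P_i'\le\tau_i+10/a$. Apply (8) with $\lambda=1$ and $\gamma=\eta-10/a$, and let $\eta\uparrow12/a$. By (5), $M\le a+3.5a/M\le a+3.5$.

If $M<a-24$, then $P_i'\ge(1+24/a)\tau_i+4.4/M$. By (7), (6) and (5),
$$M\ge N(1+24/a,0)-2\ge(1-24/a)a-2=a-26 .$$
So in every case $a-26\le M\le a+3.5$.

**Step 6: profit.** Now (10) gives $P_i'\ge\tau_i+0.9/M$. By (7),
$$\sum_i\mathbb E(\beta_i(c_i)-\xi_i)^+\le7/0.9<8 .$$
The function $x-T_i(x)$ is nondecreasing and 1-Lipschitz. With $\Theta=\sum_i\mathbb ET_i(\xi_i)\le M$, Lemma 1 therefore yields $M-\Theta\ge\Pi-8$. By (9), the expected prize is at most
$$\frac{a\Theta+10M+\bar v}{M+1}\le\Theta+25+10+2.3 .$$
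Hence $\pi\ge\Pi-45.3\ge\Pi-50$. ∎

### D. Proof of Theorem 1(b)

The first lemma compares several reward functions with one common tariff. It requires no smoothness of the rewards.

**Lemma 2.** *Let $J$ be a nonempty set of players. Suppose that $\xi_j$ is almost surely a best response to $R_j:[0,\infty)\to[0,\infty)$ for each $j\in J$. Suppose also that $\kappa_jR_j=R$ for a common function $R$, where $\kappa_j:[0,\infty)\to[0,1]$ is nondecreasing and is positive on $(0,\infty)$. Put $\kappa=\min_{j\in J}\kappa_j$ and $G(y)=\sum_{j\in J}\Pr(y<\xi_j\le1)$. Then*
$$\sum_{j\in J}\mathbb E[\xi_j-R_j(\xi_j)]\le\Pi_J+\int_0^1(1-\kappa)G\,dy .$$

*Proof.* Let $\hat R$ be the infimum of all majorants of $R$ of the form $u+sh(\cdot)$ with $s\ge0$. Suppose $x$ is a best response of player $j$ with type $c$. Then $R_j(x)+c(h(\cdot)-h(x))$ majorizes $R_j\ge R$. So $\hat R$ is finite and $\hat R(x)\le R_j(x)$.

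As a function of the effort $h(x)$, $\hat R$ is nonnegative, nondecreasing and concave. Let $\sigma(y)$ be its right slope at $h(y)$. Then
$$R_j(x)\ge\int_0^x\sigma h'\,dy. \tag{11}$$

We claim that $\sigma(y)\ge c':=\kappa_j(x)c$ for $0<y<x$. Suppose not, and define
$$\ell(z)=\hat R(y)+\sigma(y)(h(z)-h(y)),\qquad \ell_1(z)=\ell(x)+c'(h(z)-h(x)).$$
We have $\ell\ge R$ everywhere and $\ell_1\ge\ell$ on $[x,\infty)$. For $z\le x$, optimality of $x$ gives
$$R(z)\le\kappa_j(x)R_j(z)\le R(x)+c'(h(z)-h(x))\le\ell_1(z).$$
So $\ell_1$ majorizes $R$, although $\ell_1(y)<\ell(y)=\hat R(y)$. This contradiction proves the claim. Consequently $G(y)\le F_J(\sigma(y)/\kappa(y))$.

A best response $x>1$ has $R_j(x)\ge\underline ch(x)>x$, so it yields no profit. By (11), the total profit is at most $\int_0^1(1-\sigma h')G\,dy$. Finally,
$$(1-\sigma h')G=(1-\kappa)G+\kappa\Big(1-\frac\sigma\kappa h'\Big)G\le(1-\kappa)G+\max_{t\ge0}(1-th')F_J(t).\qquad∎$$

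**Lemma 3.** *Let $H$ be a finite sum of independent variables $Y_k\in[0,1]$, with $\mathbb EH=m$. If $y\in(0,1]$ and $\sum_k\mathbb E\min(Y_k,y)\ge7$, then $\mathbb E(y+H)^{-2}\le4/m^2$.*

*Proof.* Let $\Phi(s)=\sum_k\mathbb E(1-e^{-sY_k})$ and $\theta=1-1/e$. Since $\mathbb Ee^{-sH}\le e^{-\Phi(s)}$,
$$\mathbb E(y+H)^{-2}\le\int_0^\infty se^{-sy-\Phi(s)}\,ds .$$
From $1-e^{-u}\ge\theta\min(u,1)$ we get $\Phi(s)\ge\theta m\min(s,1)$ and $\Phi(s)\ge7\theta\min(s,1/y)$. We split the integral into three ranges and use $e^{-u}\le(k/e)^ku^{-k}$ for $k=4,5$.

- The range $[0,1]$ contributes at most $(\theta m)^{-2}<2.51/m^2$.
- On $[1,1/y]$ we have $e^{-\Phi}\le(5/(e\theta))^5m^{-2}(7s)^{-3}$. This range contributes less than $0.61/m^2$.
- On $[1/y,\infty)$ we have $e^{-\Phi}\le(4/(e\theta))^4m^{-2}(y/7)^2$. Since $\int_0^\infty se^{-sy}ds=y^{-2}$, this range contributes less than $0.61/m^2$. ∎

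*Proof of Theorem 1(b).* Fix a prize scheme and an equilibrium. The profit from player $j$ is at most $\mathbb E[\xi_j-\underline ch(\xi_j)]$. The function inside is concave and negative on $(1,\infty)$. So this bound is negative, possibly $-\infty$, when $\mathbb E\xi_j>1$. It suffices to bound the profit from $J=\{j:\mathbb E\xi_j\le1\}$, which we may assume nonempty.

Put $\kappa_j=Q/Q_j$ on $(0,\infty)$ and $\kappa_j(0)=0$. Then $\kappa_j(x)R_j(x)=xV_j(x)Q(x)$ is the same for all members of a group. Write $1/u=\int_0^\infty e^{-su}ds$. This shows that $\kappa_j(x)$ is the mean of $\mathcal L_j(s)=\mathbb Ee^{-s\xi_j}$ under the density in $s$ proportional to $e^{-sx}\,\mathbb Ee^{-sS_{-j}}$. Hence $\kappa_j'(x)=-\operatorname{Cov}(s,\mathcal L_j(s))\ge0$, since $\mathcal L_j$ is nonincreasing.

Apply Lemma 2 to each nonempty $J\cap A$ and use $\Pi_{J\cap A}\le\Pi_A$. With $\kappa$ and $G$ defined for all of $J$, we obtain
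$$\pi\le\Pi+\int_0^1(1-\kappa)G\,dy .$$
Let $\mu=\int_0^1G$. If $\mu\le12$ we are done. Otherwise choose $y\in(0,1)$ with
$$\int_0^yG=\sum_{k\in J}\mathbb E[\min(\xi_k,y);\,\xi_k\le1]=8 .$$

Fix $j\in J$. Condition on which rivals contribute more than 1, and on their contributions. Cut each of these contributions into deterministic pieces in $[0,1]$, one of which equals 1. The other rivals remain independent, and each is conditioned on $\xi_k\le1$.

In either case, the conditional contribution of rival $k$ to the sum in Lemma 3 is at least $\mathbb E[\min(\xi_k,y);\xi_k\le1]$. Its conditional mean is at least $\mathbb E[\xi_k;\xi_k\le1]$. So Lemma 3 applies conditionally to $S_{-j}$, with some $m\ge\mu-1$. By Jensen's inequality, the conditional mean of $(y+S_{-j})^{-1}$ is at least $1/(m+1)$. Since $(m+1)/m^2$ is decreasing, averaging gives
$$\mathbb E(y+S_{-j})^{-2}\le\frac{4\mu}{(\mu-1)^2}\,Q_j(y).$$

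Convexity of $Q_j$ and $\mathbb E\xi_j\le1$ give $Q(y)=\mathbb EQ_j(y+\xi_j)\ge Q_j(y)-\mathbb E(y+S_{-j})^{-2}$. Thus $1-\kappa\le4\mu/(\mu-1)^2$ on $[y,1]$, and
$$\int_0^1(1-\kappa)G\le8+\frac{4\mu(\mu-8)}{(\mu-1)^2}\le12 .\qquad∎$$

### E. Proof of Theorem 1(c)

Suppose the rivals use their target strategies. Under $V^*$, the reward of player $i$ is $T_i$ on $[\underline\xi,\overline\xi]$ and zero elsewhere. By Lemma 1, $\beta_i$ is a best response and the profit is $\Pi$.

Now take an equilibrium of any mechanism as in the statement, and fix a player $i$. Let $b(c)$ and $P(c)$ be the expected effort $h(\xi_i)$ and the expected payment of type $c$. By independence, a type that imitates $c'$ obtains $b(c')$ and $P(c')$. Hence
$$P(c)-cb(c)\ge\max\{0,\ P(c')-cb(c')\}.$$
Put $x(c)=h^{-1}(b(c))$, define $R(x(c))=P(c)$, and set $R=0$ elsewhere. The inequality shows that $R$ is well defined and nonnegative, and that $x(c)$ is a best response to it. By Jensen's inequality, $x(c)$ is at least the expected contribution of type $c$.

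Lemma 2 with $J=\{i\}$ and $\kappa\equiv1$ bounds the profit from player $i$ by $\Pi_{\{i\}}$. For homogeneous groups, $\sum_i\Pi_{\{i\}}=\Pi$. ∎

### F. Proof of Theorem 1(d)

Here we choose units so that $\overline\xi=1$, and hence $\underline\xi\ge\rho$. All implicit constants depend only on $\rho$. Since $L\ge1$, we may assume that $n$ exceeds any such constant.

Fix an equilibrium. Its contributions lie in $\mathcal X=\{0\}\cup[\underline\xi,1]$. Let stars denote quantities under the target profile, and put
$$\lambda_i=Q_i/Q_i^*,\qquad \Delta_i(y)=\Pr(\xi_i>y)-F_i(t_i(y)),\qquad D_i=\int_0^1|\Delta_i|,\qquad D=\sum_iD_i .$$
Then $R_i=\lambda_iT_i$ on $[\underline\xi,1]$. We show that $D=O(L/n)\,D$.

**Step 1: the total is large.** Suppose $\mathbb ES<(n-1)\underline\xi$. Then $Q_i(x)>1/(x+(n-1)\underline\xi)\ge Q_i^*(x)$, so almost every type earns a positive payoff by playing its target. All players then contribute at least $\underline\xi$, a contradiction. Hence $\mathbb ES\ge(n-1)\rho$.

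**Step 2: the $\lambda_i$ are close to one constant.** For $s\in[0,1]$, let each player independently use the equilibrium strategy with probability $s$ and the target otherwise. Let $H$ be the resulting total, with at most two players omitted. Then $H\le n$ and $\mathbb EH\ge(n-1)\rho-2$. The Chernoff bound $\Pr(H\le\mathbb EH/2)\le e^{-\mathbb EH/8}$ gives
$$\mathbb E(u+H)^{-k}=\Theta(n^{-k})\qquad(u\in[\rho,3],\ k=1,2,3). \tag{12}$$

For smooth $\varphi$ we have $\mathbb E\varphi(\xi_j)-\mathbb E\varphi(\beta_j)=\int_0^1\varphi'\Delta_j$. Let $H_{ij}^s$ omit players $i$ and $j$. Differentiating in $s$ and integrating back yields
$$Q_i(x)-Q_i^*(x)=-\sum_{j\ne i}\int_0^1\!\!\int_0^1\mathbb E(x+y+H^s_{ij})^{-2}\,\Delta_j(y)\,ds\,dy. \tag{13}$$
On $[\rho,2]$ this difference is $O(D/n^2)$ and its derivative is $O(D/n^3)$. Together with (12), this gives $\lambda_i=O(1)$ and $\lambda_i'=O(D/n^2)$ there.

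Let $\lambda=Q(1)/Q^*(1)$. By the intermediate value theorem, for some $\zeta\in[1,2]$,
$$Q(1)=\mathbb E[\lambda_i(1+\xi_i)Q_i^*(1+\xi_i)]=\lambda_i(\zeta)\,\mathbb EQ_i^*(1+\xi_i)=\lambda_i(\zeta)\big(Q^*(1)+O(D_i/n^2)\big).$$
So there are numbers $e_i=O(D/n^2+D_i/n)$ with $|\lambda_i-\lambda|\le e_i$ and $|\lambda_i'|\le e_i$ on $[\rho,1]$. They satisfy $\sum_ie_i=O(D/n)$.

**Step 3: best responses.** For $z<x$ in $\mathcal X$,
$$\big|R_i(x)-R_i(z)-\lambda(T_i(x)-T_i(z))\big|\le e_i(T_i(x)-T_i(z))+e_iT_i(z)(x-z)\le2\overline ce_i\,(h(x)-h(z)).$$
The last step uses $t_i\le\overline c$ and $h(z)(x-z)\le h(x)-h(z)$. The latter follows from convexity and $z\le1$.

Since $\beta_i\ge\underline\xi$ almost surely, $t_i$ is at least the top of the support of $F_i$ on $(0,\underline\xi)$. By Appendix B it is no larger, so it is constant on that interval. For $y\in(0,1)$ we obtain two implications.

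- If $c_i<\lambda t_i(y)-2\overline ce_i$, every $z\in\mathcal X$ below $y$ is strictly worse than $\max(y,\underline\xi)$. So $\xi_i\ge y$.
- If $c_i>\lambda t_i(y)+2\overline ce_i$, every $x\in\mathcal X$ above $y$ is strictly worse than $y$ (when $y\ge\underline\xi$) or than $0$ (when $y<\underline\xi$). So $\xi_i\le y$.

By the density bound, $\Delta_i=\Delta_i^0+\Delta_i^1$ almost everywhere, where
$$\Delta_i^0=F_i(\lambda t_i)-F_i(t_i),\qquad|\Delta_i^1|\le2Le_i .$$

**Step 4: negative feedback.** As in (13), there are weights $k_j(y)=\Theta(n^{-2})$ such that
$$(\lambda-1)Q^*(1)+\sum_j\int_0^1k_j\Delta_j^0=-\sum_j\int_0^1k_j\Delta_j^1 .$$
Every $\Delta_j^0$ has the weak sign of $\lambda-1$, so nothing cancels on the left. Hence $\sum_j\int|\Delta_j^0|=O(\sum_j\int|\Delta_j^1|)$, and
$$D=O\Big(L\sum_je_j\Big)=O(L/n)\,D .$$

For a large enough $K(\rho)$, the condition $n\ge K(\rho)L$ forces $D=0$. Then $\lambda=1$ and all $e_i=0$. Step 3 gives $\xi_i=\beta_i(c_i)$ unless $t_i$ equals $c_i$ on a nondegenerate interval. There are only countably many such types, and they have probability zero. ∎

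### G. Proof of Proposition 2

Let $n=2k$, $\nu=2$ and $h(x)=\max(x,4x-3)$. There are $k$ *regular* players of type 1. Each of the $k$ *occasional* players has type $\gamma$ or 3 with equal probability, where $\gamma\in[2/3,1]$ is chosen below. With $\underline c=\gamma$ we have $X=3\gamma/(4\gamma-2)\le3$. In (1), the threshold $t=1$ is optimal for $x<1$, and the integrand vanishes for $x>1$. So $\Pi=3k/2$.

(i) Take $\gamma=1$, so that $\nu X=3$. Let $z_i=\mathbf 1\{c_i=1\}$. Then $2x-c_ih(x)\le z_i-|x-z_i|$ for all $x\ge0$. If $u_i\ge0$ denotes the expected equilibrium payoff of player $i$, it follows that
$$\pi\le\Pi-\sum_i\ell_i,\qquad \ell_i=\mathbb E|\xi_i-z_i|+u_i .$$

Suppose $\sum_i\ell_i<1/50$. Then some regular player $i$ has $\ell_i<1/(50k)$. Take any occasional player $j$. Since $\ell_j<1/4$, his type 1 has a best response $x\in[1/2,3/2]$, and so $R_j(x)\ge h(x)\ge1/2$.

Let $H$ be the total of the other $n-2$ players, and put $\varphi(y)=\mathbb E(x+y+H)^{-1}$ for $y\ge0$. This function is $|\varphi'(0)|$-Lipschitz, and $\varphi(0)-\varphi(1)\ge|\varphi'(0)|/3$ because $x\ge1/2$. Also $x+\mathbb EH\le3k/2+1/50\le2k$. By Jensen's inequality, $|\varphi'(0)|\ge\varphi(0)^2\ge Q_j(x)/(2k)$. Therefore
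$$Q_i(x)-Q_j(x)=\mathbb E\varphi(\xi_j)-\mathbb E\varphi(\xi_i)\ge\Big(\frac16-\frac1{50}\Big)|\varphi'(0)|\ge\frac{Q_j(x)}{14k}.$$
By contributing $x$, player $i$ earns at least $h(x)/(14k)\ge1/(28k)$. This contradicts $u_i<1/(50k)$. Hence $\pi\le\Pi-1/50$.

(ii) Consider the profile in which type 3 contributes 0 and all other types contribute 1. Its law does not depend on $\gamma$. Define $\varphi$ as above with $x=1$. At contribution 1, a regular player wins with probability $p=(\varphi(0)+\varphi(1))/2$ and an occasional player with probability $\varphi(1)$.

Set $\gamma=\varphi(1)/p$. Since $n/(n-1)\le\varphi(0)/\varphi(1)\le2$, we have $2/3\le\gamma\le1-1/(2n-1)$. Offer $V(1)=1/p$ and no other prize. The profile is then an equilibrium in which every type has payoff zero. Its profit is
$$\Pi+\frac k2(1-\gamma)\ge\Pi+\frac18\ge\Pi+\frac{\nu X}{48}.\qquad∎$$

### H. Proof of Proposition 3

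Put $u=1/(n-1)=100\epsilon$. Here $\beta(c)=1/(2c-1)$, $\overline\xi=1$ and $\underline\xi=1/(1+2\epsilon)>0.98$. On $(0,1]$ we have $1\le t\le1+\epsilon$, so
$$x^2\le T(x)\le(1+\epsilon)x^2,\qquad T'(x)\ge2x .$$
Also $m:=\mathbb E\beta=\ln(1+2\epsilon)/(2\epsilon)\le1-0.98\epsilon$. Choosing $t=1+\epsilon$ on $(0,1)$ in (1) gives $\Pi\ge n(1-\epsilon)\ge n-0.02$.

Let players $1,\dots,n-1$ always contribute 1, and let player $n$ use a best response. Only contributions in $\{0\}\cup[\underline\xi,1]$ need be considered. As in Appendix F, write $R_i=\lambda_iT$ on $[\underline\xi,1]$, with $\lambda_i=Q_i/Q_i^*$.

*Player $n$.* Jensen's inequality gives
$$\lambda_n(x)\le\frac{x+(n-1)m}{x+n-1}\le1-0.49\epsilon .$$
Hence $R_n(x)\le(1+0.51\epsilon)x^2$, and player $n$ abstains with probability at least $0.49$.

*Players $i<n$.* The total $S_{-i}$ lies in $[n-2,n-1]$ and equals $n-2$ with probability at least $0.49$. The target total $S^*_{-i}$ lies in $[(n-1)\underline\xi,\,n-1]$. Therefore, on $[\underline\xi,1]$,
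$$\lambda_i\ge\underline\xi\,(1+0.49u),\qquad \frac{\lambda_i'}{\lambda_i}\ge\frac1{x+n-1}-\frac1{x+n-2}\ge-\frac{u}{1.98\,x}.$$
It follows that
$$R_i'(x)\ge2x\,\underline\xi\,(1+0.49u)(1-0.26u)\ge2x\,\underline\xi\,(1+0.1u)\ge2x(1+\epsilon).$$
Moreover $R_i(1)\ge\lambda_i(1)\ge1+\epsilon$. So contributing 1 is optimal for every type, and the profile is an equilibrium.

*Profit.* The prize is always paid, and $V^*(x)\ge x(x+(n-1)\underline\xi)\ge n\underline\xi^2\ge n-0.08$ on $[\underline\xi,1]$. The expected revenue is at most $2(n-0.49)$. Hence $\pi\le n-0.9$. ∎

## References

[1] T. Luo, S. S. Kanhere, H.-P. Tan, F. Wu, and H. Wu, "Crowdsourcing with Tullock contests: A new perspective," *Proc. IEEE INFOCOM*, 2015, pp. 2515–2523. arXiv:1701.01216.

[2] G. Tullock, "Efficient rent seeking," in *Toward a Theory of the Rent-Seeking Society*, Texas A&M University Press, 1980.

[3] M. Fey, "Rent-seeking contests with incomplete information," *Public Choice*, vol. 135, 2008.

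[4] D. Ryvkin, "Contests with private costs: Beyond two players," *European Journal of Political Economy*, vol. 26, 2010.

[5] C. Wasser, "Incomplete information in rent-seeking contests," *Economic Theory*, vol. 53, 2013.

[6] E. Einy, O. Haimanko, D. Moreno, A. Sela, and B. Shitovitz, "Equilibrium existence in Tullock contests with incomplete information," *Journal of Mathematical Economics*, vol. 61, 2015.

[7] C. Ewerhart and F. Quartieri, "Unique equilibrium in contests with incomplete information," *Economic Theory*, vol. 70, 2020.

[8] C. Cohen, T. R. Kaplan, and A. Sela, "Optimal rewards in contests," *RAND Journal of Economics*, vol. 39, 2008.

[9] T. R. Kaplan and D. Wettstein, "The optimal design of rewards in contests," *Review of Economic Design*, vol. 19, 2015.

[10] T. Luo, S. S. Kanhere, S. K. Das, and H.-P. Tan, "Optimal prizes for all-pay contests in heterogeneous crowdsourcing," *Proc. IEEE MASS*, 2014. arXiv:1812.04848.

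[11] I. Letina, S. Liu, and N. Netzer, "Optimal contest design: Tuning the heat," *Journal of Economic Theory*, vol. 213, 2023.

[12] M. Zhang, "Optimal contests with incomplete information and convex effort costs," *Theoretical Economics*, vol. 19, 2024.

[13] W. Olszewski and R. Siegel, "Large contests," *Econometrica*, vol. 84, 2016.

[14] G. Valvassori Bolgè, "Optimal large-contest design," arXiv:2601.19331, 2026.

[15] M. Mussa and S. Rosen, "Monopoly and product quality," *Journal of Economic Theory*, vol. 18, 1978.

[16] M. B. Goldman, H. E. Leland, and D. S. Sibley, "Optimal nonuniform prices," *Review of Economic Studies*, vol. 51, 1984.

[17] R. Wilson, *Nonlinear Pricing*, Oxford University Press, 1993.

[18] K. Madarász and A. Prat, "Sellers with misspecified models," *Review of Economic Studies*, vol. 84, 2017.

[19] P. R. Milgrom and R. J. Weber, "Distributional strategies for games with incomplete information," *Mathematics of Operations Research*, vol. 10, 1985.

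[20] P. J. Reny, "On the existence of pure and mixed strategy Nash equilibria in discontinuous games," *Econometrica*, vol. 67, 1999.
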